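# ALMOST EVERYWHERE UNIQUENESS OF GEODESIC SCORES: A SHORT PROOF FOR COMPLETE RIEMANNIAN MANIFOLDS MODULO COMPACT ISOMETRY GROUPS

Claude

*Autonomous unpublished manuscript*

*Abstract:* Geodesic PCA on the quotient of a complete finite-dimensional Riemannian manifold by a compact isometric group action rests on a theorem of Huckemann, Hotz and Munk (2010): outside a null set, a point has at most one orthogonal projection onto a given generalized geodesic. We give a short elementary proof that covers every nonempty subset of the quotient. At a point with two nearest points, the distance function has a peak along some rational direction. The peaks fall into countably many closed sets, each of which is disjoint from its own small translates and hence null. This needs no differentiation theorem, convexity or orbit type stratification. We also reprove the null set assertions of the same authors' theorem on foci and focal points. Its closedness assertion turns out to be false as stated; we give a flat counterexample and prove a corrected version for closed embedded submanifolds.

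*Key words and phrases:* Ambiguous locus, cut locus, focal points, geodesic scores, Lie group actions, null sets, orthogonal projection, shape analysis.

## 1. Introduction

In this paper we give an elementary reason why the scores of geodesic principal component analysis are almost everywhere unambiguous. We begin with the result in question, the existing proofs, and the sources of our argument.

**Geodesic Scores.** Let a compact Lie group $G$ act isometrically on a connected, complete, finite-dimensional Riemannian manifold $M$. Huckemann, Hotz and Munk (2010), henceforth HHM, fit generalized geodesics to data on $Q=M/G$ and take the nearest point on such a curve as the score of a datum. Their Theorem 2.6 states that this point is unique up to a null set. They derive it from their Theorem A.5, which has three parts:

(a) the foci and focal points of a submanifold $L\subset M$ form a null set;

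(b) for closed $L$, the minimizing foci and focal points form a closed set;

(c) the focal points of a generalized submanifold $K\subset Q$ form a null set.

Here a *focal point* is a point with several nearest points, and a *focus* is a critical value of the normal exponential map. Extending Hastie and Stuetzle (1989) and Bhattacharya and Patrangenaru (2003), HHM use the normal bundle, Sard's theorem, the Slice Theorem and the decomposition of $M$ into orbit types.

We prove Theorem 2.6, part (a) and part (c) in full, the last for any nonempty $K$. Part (b) is false as stated (Example 3.3). It becomes true for closed embedded $L$ if one counts shortest geodesics instead of nearest points (Theorem 3.2). HHM do not need (b) for their Theorem 2.6.

**Nearest Points in Arbitrary Sets.** Smoothness of the target set is known to be unnecessary. For closed subsets of Euclidean space, almost everywhere uniqueness is due to Erdős (1945). The shortest proof we know of in the literature is folklore: the distance function is Lipschitz, so by Rademacher's theorem it is differentiable almost everywhere, and its gradient determines the nearest point. See Hajłasz (2022, Lemma 12 and Remark 13), and Noferini and Poloni (2026, Theorem 1.5) for a variant. That proof leaves all of the measure theory to Rademacher's theorem.

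For complete Riemannian manifolds the statement is in Bardelli and Mennucci (2017, Proposition 4.2). Mantegazza and Mennucci (2003, Section 3) obtain more from semiconcavity. Finer descriptions of the exceptional set, in various ambient spaces, come from contingents (Erdős (1946)), convexity (Zajíček (1979), Hajłasz (2022)), porosity (Zamfirescu (2004)) and cone exclusion (Liang (2024), Durand, Liang and Zhang (2026)). Thus the statement of our Theorem 2.1 is known, and what we contribute is its proof.

**Peaks and Translates.** Suppose that two shortest geodesics leave a point in the directions $u\ne u'$. Then the distance decreases *both* along $u-u'$ and along $u'-u$, so the point is a peak on a line. Two peaks on the same line cannot be close together, since each would be higher than the other. Translation invariance of Lebesgue measure then finishes the proof.

The ingredients have precedents. The closest are the sorting of the corners of a convex function by coordinate direction and rational slope (Zajíček (1979), in the exposition of Hajłasz (2022, Section 2)), and the use of differences of contact directions in the cone exclusion arguments just cited. Two shortest geodesics are compared to first order by Wolter (1979) and by Basu and Prasad (2023, Lemma 3.7). That a real function has only countably many strict local maxima is classical, cf. Saks (1937, Chapter IX), and the device of disjoint translates goes back to Vitali (1905).

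Section 2 contains the complete proof of the uniqueness theorem. Section 3 treats the remaining assertions on foci, and Section 4 compares the methods.

## 2. Shortest Geodesics and Orthogonal Projection

Throughout, $M$ is a smooth, connected, complete Riemannian manifold of dimension $1\le m<\infty$ with distance $d$, as in Section 2.4 and Appendix A of HHM. A subset of $M$ is *null* if it has Lebesgue measure zero in every chart. It suffices to check this in countably many charts that cover $M$, each with image $\mathbb R^m$.

### 2.1. Two facts from Riemannian geometry

By the Hopf-Rinow Theorem, any two points are joined by a shortest geodesic, and closed bounded sets are compact.

The second fact is the first variation inequality. If $\gamma:[0,r]\to M$ is a unit speed geodesic with $r>0$, and $c$ is a smooth curve with $c(0)=\gamma(0)$, then

$$
d\big(c(t),\gamma(r)\big)\le r-t\,\langle\dot\gamma(0),\dot c(0)\rangle+o(t)\qquad (t\to0). \tag{2.1}
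$$

To see this, use the device of Calabi (1958) and take $s>0$ so small that $\gamma|_{[0,s]}$ lies in a normal ball about $\gamma(s)$. Near $\gamma(0)$ the function $d(\cdot,\gamma(s))$ is then smooth. At $\gamma(0)$ it has value $s$ and, by the Gauss Lemma, gradient $-\dot\gamma(0)$. Now (2.1) follows from $d(c(t),\gamma(r))\le d(c(t),\gamma(s))+r-s$.

### 2.2. Ambiguous points

For a nonempty set $A\subset M$ put $d_A(p)=\inf_{a\in A}d(p,a)$. This function is continuous. A *segment from $p$ to $A$* is a unit speed geodesic of length $d_A(p)>0$ that starts at $p$ and ends in $A$. Call $p$ *ambiguous* for $A$ if there are at least two such segments. By the Hopf-Rinow Theorem, every point with two nearest points in $A$ is ambiguous.

**Theorem 2.1.** *Let $M$ be a complete finite-dimensional Riemannian manifold and $A\subset M$ any nonempty set. Then the points that are ambiguous for $A$ form a null set.*

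**Proof.** Identify a chart domain with $\mathbb R^m$, and let $f$ be the restriction of $d_A$ to it. For $w\in\mathbb Q^m$ and integers $k\geq 1$ put

$$
E_{w,k}=\Big\{x\in\mathbb R^m:\ f(x+tw)\le f(x)-\frac{|t|}{k}\ \text{ for all }|t|\le\frac1k\Big\}.
$$

There are countably many of these sets, so the following two claims prove the theorem.

*Claim I: Each $E_{w,k}$ is null.* The set is closed because $f$ is continuous. It cannot contain both $x$ and $x+tw$ with $0<|t|\le1/k$, for then $f(x+tw)<f(x)<f(x+tw)$. Let $B$ be its intersection with a ball. The infinitely many translates $B+tw$, $0\le t\le1/k$, are pairwise disjoint, have the same measure, and lie in one bounded set. Hence $B$ has measure zero.

*Claim II: Each ambiguous $x$ lies in some $E_{w,k}$.* Two distinct segments from $x$ to $A$ have distinct unit initial velocities $u,u'$. In the Riemannian inner product at $x$, the inequalities

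$$
\langle u,w\rangle>0>\langle u',w\rangle
$$

hold for $w=u-u'$, and therefore also for some nearby $w\in\mathbb Q^m$. Apply (2.1) to $c(t)=x+tw$, using the first segment for $t>0$ and the second for $t<0$. Since both have length $f(x)$ and end in $A$,

$$
f(x+tw)\le f(x)-\eta|t|+o(t),\qquad \eta=\min\{\langle u,w\rangle,-\langle u',w\rangle\}>0 .
$$

Thus $x\in E_{w,k}$ for all large $k$. $\square$

### 2.3. Projection on the quotient

Let a compact Lie group $G$ act isometrically on $M$. Write $\pi:M\to Q=M/G$, $p\mapsto[p]$, for the canonical map, and

$$
d_Q([p],[a])=\min_{g\in G}d(p,ga). \tag{2.2}
$$

As in HHM, a subset of $Q$ is *null* if its preimage in $M$ is null. A *focal point* of $K\subset Q$ is a point with more than one nearest point in $K$.

**Theorem 2.2.** *Let a compact Lie group $G$ act isometrically on a complete finite-dimensional Riemannian manifold $M$, and let $K\subset M/G$ be any nonempty set. Then the focal points of $K$ form a null set. If $K$ is closed, almost every point has exactly one nearest point in $K$.*

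**Proof.** Put $A=\pi^{-1}(K)$. By (2.2), $d_A(p)=d_Q([p],K)$, and every point of $K$ nearest to $[p]$ has a representative that is a point of $A$ nearest to $p$. Distinct orbits have distinct representatives. So if $[p]$ is focal for $K$, then $p$ is ambiguous for $A$, and Theorem 2.1 applies. If $K$ is closed, then so is $A$. In that case $p$ has a nearest point $a\in A$, and $[a]$ is a point of $K$ nearest to $[p]$. $\square$

This contains Theorem A.5 (c) of HHM.

A *generalized geodesic* is a curve $\delta=\pi\circ\gamma$, where $\gamma$ is a geodesic orthogonal to the orbits. To project $[p]$ onto $\delta$, HHM choose $g$ with $d(gp,\gamma)=d_Q([p],\delta)$ and take the orbit of a point of $\gamma$ nearest to $gp$. By (2.2), the orbits obtained in this way are exactly the points of $\delta$ nearest to $[p]$. Taking for $K$ the image of $\delta$ gives their Theorem 2.6.

**Corollary 2.3.** *Under the hypotheses of Theorem 2.2, let $\delta$ be a generalized geodesic. Outside a null set, every $q\in Q$ has at most one orthogonal projection onto $\delta$, and exactly one if the image of $\delta$ is closed.*

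The image is always closed on Kendall's shape spaces, where $\gamma$ is a great circle. In general only "at most one" can be asserted, since a point off a dense geodesic of a flat torus has no nearest point on it.

## 3. Foci and Focal Points

Nothing in this section is needed for the results above. Let $L\subset M$ be a nonempty smooth submanifold, second countable but possibly only immersed. Its normal bundle $NL$ has dimension $m$. Denote by $\phi:NL\to M$ the restriction of the exponential map.

Following HHM, a point $p\notin L$ is a *focus* of $L$ if $p=\phi(v)$ for some $v$ at which $\mathrm d\phi$ is singular. It is a *minimizing focus* if such a $v$ can be chosen with $\|v\|=d_L(p)$. As before, a *focal point* has more than one nearest point in $L$.

### 3.1. Measure

**Theorem 3.1.** *For every submanifold $L$ of a complete finite-dimensional Riemannian manifold, the foci and focal points form a null set.*

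**Proof.** Theorem 2.1 covers the focal points. For the foci we use, as HHM do, the theorem of Sard (1942). Only the elementary case of equal dimensions is needed, and we include its standard proof.

Cover $NL$ by countably many closed coordinate cubes, each mapped by $\phi$ into a chart. We may then assume that $\phi$ is a smooth map to $\mathbb R^m$ defined near $I=[0,1]^m$, with $\|\mathrm d\phi\|\le C$ on $I$. Given $\varepsilon>0$, cut $I$ into $N^m$ cubes of diameter $\rho=\sqrt m/N$. For large $N$, uniform continuity of $\mathrm d\phi$ gives

$$
|\phi(y)-\phi(x)-\mathrm d\phi_x(y-x)|\le\varepsilon\rho
$$

whenever $x$ and $y$ lie in the same small cube. If $\mathrm d\phi_x$ is singular, the image of that cube lies within $C\rho$ of $\phi(x)$ and within $\varepsilon\rho$ of a hyperplane through $\phi(x)$. It therefore fits in a box of volume $(2C\rho)^{m-1}\,2\varepsilon\rho$. Summing over the cubes, the critical values of $\phi|_I$ have measure at most $2^mC^{m-1}m^{m/2}\varepsilon$. Let $\varepsilon\to0$. $\square$

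This is Theorem A.5 (a) of HHM.

### 3.2. Closedness

The correct form of Theorem A.5 (b) is the familiar fact that the cut locus of a closed submanifold is closed, cf. Mantegazza and Mennucci (2003, Section 4) and Basu and Prasad (2023, Theorem 3.30). We give the short direct argument.

**Theorem 3.2.** *Let $L$ be an embedded submanifold and a closed subset of a complete finite-dimensional Riemannian manifold. Then the minimizing foci of $L$ form a closed set. Together with the ambiguous points they form a closed null set, which contains all focal points.*

**Proof.** The set $S=\{v\in NL:\|v\|=d_L(\phi(v))\}$ is closed in $NL$. Put $S_p=S\cap\phi^{-1}(p)$.

A segment to $L$ arrives orthogonally: apply (2.1) to the reversed segment and to curves in $L$, with both signs of $t$. So for $p\notin L$ the elements of $S_p$ correspond bijectively to the segments from $p$ to $L$, and there is at least one because $L$ is closed. For $p\in L$, the set $S_p$ consists of the zero vector, at which $\mathrm d\phi$ is invertible.

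Next, *$\phi$ maps closed subsets of $S$ to closed sets.* Indeed, suppose that $v_n\in S$ and that $\phi(v_n)$ converges. Then the norms $\|v_n\|$ are bounded, and hence so are the base points. As $L$ is closed and embedded, a subsequence of $(v_n)$ converges in $NL$, which gives the assertion. In particular, the set $\phi(\{v\in S:\mathrm d\phi_v\text{ singular}\})$ of minimizing foci is closed.

Call $p$ *good* if $S_p$ is a single vector $v$ and $\mathrm d\phi_v$ is invertible. The points that are not good are exactly the minimizing foci and the ambiguous points. Given a good $p$, choose an open $W\ni v$ that $\phi$ maps diffeomorphically onto its image. The closed set $\phi(S\setminus W)$ misses $p$. Every $p'$ outside this set has $\emptyset\ne S_{p'}\subset W$, and so is good. Hence the good points form an open set. Its complement is null by Theorems 2.1 and 3.1. $\square$

Consequently, for such $L$, the set of minimizing foci and focal points always has null closure. The set itself is closed whenever shortest geodesics in $M$ are unique, as in Euclidean space, because ambiguous and focal points then coincide. It is also closed on a round sphere. There the two notions can differ only if $L$ is a single point, in which case there are no focal points.

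### 3.3. A counterexample

In general, two nearest points can merge while the two segments leading to them stay apart.

**Example 3.3.** Let $\sigma(x,y,z)=(-y,x,z+2)$, and let $M=\mathbb R^3/\langle\sigma\rangle$, a complete flat manifold. Let $\ell_0$ be the $x$-axis and $L$ its image in $M$. The line $\ell_j=\sigma^j\ell_0$ passes through $(0,0,2j)$. It is parallel to the $x$-axis for even $j$ and to the $y$-axis for odd $j$. These lines are disjoint and form a locally finite family. Hence $L$ is an embedded geodesic, closed as a subset, and $\ell_0\to L$ is bijective.

Under the natural identification $NL\cong\mathbb R^3$, the map $\phi$ is the covering map. So $L$ has no foci.

Let $p_t\in M$ be the image of $(t,-t,1)$. The squared distance from $(t,-t,1)$ to $\ell_j$ is $t^2+(1-2j)^2$, which is least exactly for $j=0$ and $j=1$. The corresponding foot points are

$$
(t,0,0)\qquad\text{and}\qquad(0,-t,2)=\sigma(-t,0,0).
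$$

The points of $L$ nearest to $p_t$ are therefore the images of $(t,0,0)$ and $(-t,0,0)$. Thus $p_t$ is a focal point for every $t\ne0$, whereas the limit $p_0$ is neither a focal point nor a focus. The set of minimizing foci and focal points of $L$ is not closed.

Dividing further by the translations in $(4\mathbb Z)^2\times\{0\}$ makes $M$ and $L$ compact, and changes nothing for $|t|<1$.

The gap in HHM is in Claim IV of the proof of Theorem A.5, where two sequences of unit normal vectors are taken to have a common accumulation point. In the example they tend to $(0,0,1)$ and $(0,0,-1)$.

## 4. Discussion

The proof of Corollary 2.3 uses the Hopf-Rinow Theorem, inequality (2.1), and the additivity and translation invariance of Lebesgue measure. We indicate what this saves over the other routes.

**Orbit Types.** Since the target set in Theorem 2.1 is arbitrary, the preimage of a generalized geodesic need not be cut into submanifolds. The group enters only through the minimum in (2.2), and the singularities of $Q$ require no attention.

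**Differentiability.** The usual proof of Rademacher's theorem starts from the almost everywhere differentiability of Lipschitz functions of one variable. It goes on through Fubini's theorem, the almost everywhere linearity of directional derivatives, and the passage to a total derivative. Claim I replaces all of this. It holds for any continuous function, and the distance function is never shown to have a derivative anywhere.

**Uniform Estimates.** Arguments by semiconcavity, porosity or cone exclusion need estimates that hold uniformly as the point and its segments vary. Here (2.1) is applied at one point at a time, with no control of the error term. This is enough because the sets $E_{w,k}$ are defined through the values of the distance function alone. Those methods do yield more, for instance rectifiability of the exceptional set, but the uniqueness of scores does not require it.
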